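# A rigidity theorem for stationary row-action methods that converge for every nonsingular Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which stationary row-action methods need no condition on the Jacobian other than nonsingularity. The $n$ equations are split into blocks, at least one of size less than $n/2$. Each step multiplies the residual of one block by an arbitrary function of the gradients of that block. We prove that if such a method converges for all nonsingular linear systems, even with the help of a nonnegative extrapolation after each sweep, then its search spaces are the images of Kaczmarz's under one fixed matrix. Neither continuity nor measurability is assumed. For one equation per step and $n\ge3$, we obtain two exact characterizations of the relaxed Kaczmarz method in a fixed inner product.

## 1. Introduction

Consider a system
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$
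with a solution $x^*$ at which the Jacobian $J(x^*)$ is nonsingular. A row-action method [3] treats one equation, or one block of equations, at a time. Kaczmarz's method [9] moves along the gradient of the current equation. The Gauss–Seidel and SOR methods move along a coordinate axis.

Martínez [12] proved local convergence of an accelerated block Kaczmarz method. In motivating it, he remarked that the Kaczmarz family was the only one he knew, among the generalized linear methods of [13], that converges with no special assumption on $J(x^*)$. In this paper we ask whether there is a theorem behind that remark. *If the correction may be any fixed function of the current gradients, which methods converge for every nonsingular Jacobian?*

Suppose that some block has fewer than $n/2$ equations. We show that every such method moves along the gradients multiplied by a single nonsingular matrix $M$, the same for all blocks and all systems. If the method converges for almost all linear systems, this holds for almost all gradients. Thus a method that is not almost everywhere of this form fails on a set of systems of positive outer measure, and no nonnegative extrapolation along the sweep repairs it.

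We then determine $M$ in three situations.

- If the search spaces are transversal to the linearized equations, the possible $M$ are, up to sign, exactly those with positive definite symmetric part.
- For one equation per step, if consistent overdetermined systems of full rank must also be solved, $M$ can be taken symmetric positive definite.
- For one equation per step, if a step changes only the unknowns present in its equation, $M$ can be taken positive diagonal.

In the last two cases the method is exactly a relaxed Kaczmarz method.

Several authors have studied other search directions. Gower and Richtárik [8] use projections in an arbitrary fixed inner product. Lorenz, Rose and Schöpfer [11] give convergence conditions for Kaczmarz's method with a mismatched adjoint, and Elfving and Hansen [6] do so for simultaneous iterations. In [6,11] the conditions concern a given matrix and a given set of directions.

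The closest converse results we know are characterizations of inner product spaces. Kakutani [10] characterizes them by the existence of projections of norm one. Stiles [15] characterizes them by the convergence of alternating nearest-point maps to the nearest point of the intersection. Both begin with a norm. Here no norm is given, the steps need not be projections, and the error may grow during a sweep. Our proof uses an idea of Blumberg [1] on arbitrary functions, and a variant of the theorems of Chow [4] and of Blunck and Havlicek [2] on maps of Grassmannians.

Section 2 defines the methods, and Section 3 proves the rigidity theorem. Section 4 contains the characterizations. Section 5 discusses the limits of the results.

### Notation

- $R(X)$ and $N(X)$ are the range and null-space of a matrix $X$.
- $\|\cdot\|$ is the 2-norm, and $\rho(\cdot)$ is the spectral radius.
- A *$q$-frame* is a real $n\times q$ matrix of rank $q$.
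- A subspace of $\mathbb R^n$ is *rational* if it has a basis in $\mathbb Q^n$.
- "Almost all" refers to Lebesgue measure.

## 2. The class of methods

### General hypotheses

Write $F=(F_1,\dots,F_m)$, where $F_i$ has $q_i$ components and Jacobian $J_i$, and $q_1+\dots+q_m=n$. Except in the example below, we assume
$$\min_i q_i<n/2. \tag{1}$$
This holds whenever $m\ge3$, and also for two blocks of unequal size.

### Basic definitions

A *rule* is a family of maps $D_1,\dots,D_m$, where $D_i$ assigns an $n\times q_i$ matrix to each $q_i$-frame. The maps are otherwise arbitrary. A *sweep* from $x_0$ is
$$x_i=x_{i-1}-D_i\big(J_i(x_{i-1})^T\big)F_i(x_{i-1}),\qquad i=1,\dots,m. \tag{2}$$
The successive orthogonal projections method of [12] has $D_i(X)=w_iX(X^TX)^{-1}$. When $q_i=1$ we write $d_i(a)$ instead of $D_i(X)$.

For a nonsingular matrix $X=[X_1,\dots,X_m]$, put $D(X)=[D_1(X_1),\dots,D_m(X_m)]$. On the linear system $X^T(x-x^*)=0$, a sweep multiplies the error by
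$$T(X)=\big(I-D_m(X_m)X_m^T\big)\cdots\big(I-D_1(X_1)X_1^T\big).$$
We call the rule *universal* if $\rho(T(X))<1$ for every nonsingular $X$.

Universality is necessary for local convergence on all systems with nonsingular Jacobian, since these include the linear ones. For continuous rules and $F\in C^1$ it is also sufficient. Indeed, the sweep is then differentiable at $x^*$ with derivative $T(J(x^*)^T)$, and Ostrowski's theorem [13, 10.1.3] gives local linear convergence.

To allow acceleration, let $x^k_m$ be the result of a sweep from $x^k$ and set
$$x^{k+1}=x^k+\lambda_k(x_m^k-x^k). \tag{3}$$
The rule is *admissible at $X$* if, for the linear system above and every $x^0$, some numbers $\lambda_k\ge0$ make (3) converge to $x^*$. These numbers may depend on anything, including $x^*$. A universal rule is admissible at every nonsingular $X$.

### An example

Let $1<p<\infty$, $p\ne2$, and $s=1/(p-1)$. Nearest-point projection onto a hyperplane in the $\ell^p$ norm is the rule
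$$d(a)_j=\operatorname{sign}(a_j)\,|a_j|^s\Big/\sum_l|a_l|^{s+1}.$$
For two independent equations in two unknowns, with gradients $a$ and $b$, the eigenvalues of $T$ are $0$ and $(a^Td(b))(b^Td(a))$. The latter has modulus less than one by Hölder's inequality. So this rule is universal for $n=2$, although its directions are not of the form $Ma$.

For $n=3$, take the gradients $(1,1,0)$, $(0,1,1)$ and $(1,t,1)$, with $t>0$. Then $\det X=2-t$, while $\det D(X)$ is a positive multiple of $2-t^s$. The signs differ for $t$ between $2$ and $2^{1/s}$, and Lemma 1 below shows that the method then fails.

## 3. A rigidity theorem

We first reduce convergence to an inequality between signs.

**Lemma 1.** *Let $X$ be nonsingular, and let $L$ be the strictly lower block triangular part of $X^TD(X)$. Then*
$$I-T(X)=D(X)(I+L)^{-1}X^T. \tag{4}$$
*If the rule is admissible at $X$, then*
$$\det X\cdot\det D(X)>0. \tag{5}$$

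**Proof.** Put $e_i=x_i-x^*$ and $r_i=X_i^Te_{i-1}$. Then $e_i=e_0-\sum_{j\le i}D_j(X_j)r_j$. Hence $(I+L)r=X^Te_0$ and $e_m=e_0-D(X)r$, which gives (4).

Since $\det(I+L)=1$, the left side of (5) equals $\det(I-T)$. If it is not positive, $I-T$ has a real eigenvalue $z\le0$. Start with an error equal to a corresponding eigenvector. Each iteration (3) multiplies that error by $1-\lambda_kz\ge1$, so the rule is not admissible. ∎

Inequality (5) is also necessary for convergence in expectation when the blocks are drawn independently with probabilities $p_i>0$. In that case the mean error is multiplied by $I-\sum_ip_iD_i(X_i)X_i^T$, and $\det\sum_ip_iD_i(X_i)X_i^T$ is a positive multiple of the left side of (5).

**Lemma 2.** (i) *At a singular square matrix, each of the sets $\{\det>0\}$ and $\{\det<0\}$ has positive lower density.*

(ii) *Let $X$ and $X'$ be $q$-frames, with $q<n$. If $\det[X,Y]\cdot\det[X',Y]$ does not take both signs as $Y$ ranges over the $n\times(n-q)$ matrices, then $R(X)=R(X')$.*

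**Proof.** (i) After multiplication on both sides by nonsingular matrices, the given matrix is $B=\operatorname{diag}(I,0)$, with a zero block of order $r\ge1$. Uniformly for bounded $H$,
$$\det(B+\epsilon H)=\epsilon^r\big(\det H_{22}+O(\epsilon)\big),$$
where $H_{22}$ is the trailing block of order $r$. Its determinant takes each sign on an open set.

(ii) Otherwise, choose a vector in $R(X)\setminus R(X')$ and extend it to a basis $Y$ of a complement of $R(X')$. Then $\det[X',Y]\ne0$ and $\det[X,Y]=0$. In a basis beginning with the columns of $X$, the function $Y\mapsto\det[X,Y]$ is a nonzero multiple of the determinant of the last $n-q$ rows of $Y$. By (i) it takes both signs arbitrarily near $Y$, a contradiction. ∎

For a continuous rule, (5) and Lemma 2(i) would force $\det D(X)=0$ whenever $\det X=0$. The next lemma obtains enough of this conclusion without continuity.

**Lemma 3.** *Suppose that (5) holds for almost all $X$. There are sets $\Omega_i$ of $q_i$-frames, of full measure, such that $D_i$ has rank $q_i$ on $\Omega_i$ and, whenever $X_i\in\Omega_i$ for all $i$,*
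$$\det D(X)\ne0\quad\Longrightarrow\quad\det X\cdot\det D(X)>0. \tag{6}$$
*Here $X=[X_1,\dots,X_m]$ is not assumed nonsingular.*

**Proof.** Every subset $E$ of a Euclidean space has a Borel hull $\widehat E\supset E$, with the property that any Borel set disjoint from $E$ meets $\widehat E$ in a null set.

Fix a countable base of balls in the space of $n\times q_i$ matrices, and a hull of $D_i^{-1}(B)$ for each ball $B$ of the base. Let $\Omega_i$ consist of the frames $X_i$ such that

- $D_i(X_i)$ has rank $q_i$;
- $X_i$ is a density point of the hull of $D_i^{-1}(B)$ for every base ball $B$ containing $D_i(X_i)$.

The first condition holds almost everywhere by (5) and Fubini's theorem. The second does so by Lebesgue's density theorem.

Let $X_i\in\Omega_i$, and suppose that $\det D(X)>0$ but $\det X\le0$. Choose base balls $B_i\ni D_i(X_i)$ such that the determinant is positive on $B_1\times\dots\times B_m$. Put $E_i=D_i^{-1}(B_i)$. Remove from $\{\det<0\}$ a Borel null set containing all failures of (5), and call the remainder $Z$. Then $Z$ is disjoint from $E_1\times\dots\times E_m$.

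We claim that $Z$ meets $\widehat E_1\times\dots\times\widehat E_m$ in a null set. We prove by induction on $j$ that, whenever the last $m-j$ coordinates are fixed in $E_{j+1},\dots,E_m$, the corresponding section of $Z$ is null in $\widehat E_1\times\dots\times\widehat E_j$. For $j=1$ this is the defining property of a hull. For the inductive step, fix the last $m-j-1$ coordinates. The values of coordinate $j+1$ whose section has positive measure in $\widehat E_1\times\dots\times\widehat E_j$ form a Borel set disjoint from $E_{j+1}$. This set is null in $\widehat E_{j+1}$, and Fubini's theorem completes the step.

Now $X$ is a density point of the product of the hulls. But $Z$ has positive lower density at $X$, by Lemma 2(i) if $\det X=0$ and by continuity otherwise. This is a contradiction. The case $\det D(X)<0$ is symmetric. ∎

### Maps preserving complementary subspaces

We use the following form of the fundamental theorem of projective geometry [7]. An injective map between projective spaces of vector spaces that sends collinear triples to collinear triples, and whose image is not contained in a line, is induced by a map semilinear with respect to a homomorphism of the scalar fields. For a map from the projective space of $\mathbb Q^n$ to that of $\mathbb R^n$, this means that it is induced by a real matrix.

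We also use two standard facts about Grassmannians (see [4,14]). Call two distinct subspaces of dimension $k$ *adjacent* if their intersection has dimension $k-1$.

- If a combination, with both coefficients nonzero, of the Plücker vectors of two distinct $k$-dimensional subspaces is decomposable, then the subspaces are adjacent.
- Pairwise adjacent $k$-dimensional subspaces either all contain one subspace of dimension $k-1$, or all lie in one subspace of dimension $k+1$.

For bijections, the next lemma is essentially contained in [2]. We need it for maps from rational to real subspaces, and we adapt the classical induction.

**Lemma 4.** *Let $1\le q<n/2$. Suppose that $f$ assigns a $q$-dimensional subspace of $\mathbb R^n$ to each rational $q$-dimensional subspace, and that $g$ does the same in dimension $n-q$. Assume that*
$$U\oplus V=\mathbb R^n\iff f(U)\oplus g(V)=\mathbb R^n.$$
*Then there is a nonsingular $M$ with $f(U)=MU$ and $g(V)=MV$ for all rational $U$ and $V$ of these dimensions.*

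**Proof.** Let $b_1,\dots,b_n$ be any rational basis. For a set $I$ of $q$ indices, put
$$U_I=\operatorname{span}\{b_j:j\in I\},\qquad V_I=\operatorname{span}\{b_j:j\notin I\}.$$
Let $\xi_I$ and $\eta_I$ be Plücker vectors of $f(U_I)$ and $g(V_I)$. By hypothesis, $\xi_I\wedge\eta_J\ne0$ exactly when $I=J$. Thus these vectors are bases of $\Lambda^q\mathbb R^n$ and $\Lambda^{n-q}\mathbb R^n$. Taking the exterior product with $\eta_I$ gives the following property.

> (∗) The coefficient of $\xi_I$ in the Plücker vector of $f(U)$ is nonzero exactly when the $I$-th Plücker coordinate of $U$ in the basis $b$ is nonzero.

The corresponding statement holds for $g$.

Let $q=1$. Then $f$ sends bases to bases, so it is injective and its image is not contained in a projective line. By (∗) it preserves collinearity. Hence it is induced by a real matrix $M$, which is nonsingular. Since $U\subset V$ implies $f(U)\subset g(V)$, we also get $g(V)=MV$.

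Now let $q\ge2$, and put $r=n-q+1$. Note that $r>q+1$.

Given a rational subspace $Z$ of dimension $q-1$, let $\Sigma(Z)$ be the span of the Plücker vectors of all $f(U)$ with $U\supset Z$. Choose the basis so that $Z=\operatorname{span}\{b_j:j\in I_0\}$. By (∗), the $r$ vectors $\xi_I$ with $I\supset I_0$ form a basis of $\Sigma(Z)$.

Applying (∗) to $U=Z+\operatorname{span}\{b_j+b_l\}$, for distinct $j,l\notin I_0$, shows that the corresponding subspaces $f(U_I)$ are pairwise adjacent. They cannot lie in one space of dimension $q+1$, whose $q$-th exterior power has dimension $q+1<r$. They therefore contain a common subspace $f'(Z)$ of dimension $q-1$. By comparison of dimensions, $\Sigma(Z)$ consists of all $q$-vectors divisible by the Plücker vector of $f'(Z)$. In particular, $f'(Z)\subset f(U)$ whenever $Z\subset U$.

Similarly, let $H$ be a rational subspace of dimension $n-q+1$. The Plücker vectors of the $g(V)$ with $V\subset H$ span a space $\Sigma'(H)$ of dimension $r$, with a basis given by pairwise adjacent subspaces. These cannot contain a common subspace of dimension $n-q-1$, since their Plücker vectors would then span at most $q+1$ dimensions. So $\Sigma'(H)=\Lambda^{n-q}g'(H)$ for a subspace $g'(H)$ of dimension $n-q+1$, and $g(V)\subset g'(H)$ whenever $V\subset H$.

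Given $Z$ and $H$, choose a rational basis in which both are coordinate subspaces:
$$Z=\operatorname{span}\{b_j:j\in I_0\},\qquad H=\operatorname{span}\{b_j:j\notin J_0\}.$$
The rank of the exterior pairing between $\Sigma(Z)$ and $\Sigma'(H)$ is the number of $q$-element sets containing $I_0\cup J_0$. It equals $r$ if $I_0=J_0$, and is at most one otherwise. Thus it equals $r$ exactly when $Z$ and $H$ are complementary. The same count, in a real basis adapted to $f'(Z)$ and $g'(H)$, shows that it equals $r$ exactly when these two subspaces are complementary.

By induction, $f'(Z)=MZ$ and $g'(H)=MH$ for one nonsingular $M$. Each $U$ is the sum of the $Z$ that it contains, so $MU\subset f(U)$. Each $V$ is the intersection of the $H$ that contain it, so $g(V)\subset MV$. The dimensions agree, and the proof is complete. ∎

We can now prove the main result.

**Theorem 1.** *Assume (1).*

(i) *Suppose that the rule is admissible at almost all $X$ or, more generally, that (5) holds for almost all $X$. Then there is a nonsingular matrix $M$ such that, for every $i$ and almost all $q_i$-frames $X_i$,*
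$$D_i(X_i)=MX_iW_i(X_i). \tag{7}$$
*Here $W_i(X_i)$ is a nonsingular $q_i\times q_i$ matrix, and the sign of its determinant depends only on $i$.*

(ii) *If (5) holds for every nonsingular $X$, in particular if the rule is universal, these conclusions hold for all frames.*

**Proof.** Only (5) is used. Permuting the blocks multiplies both of its determinants by the same sign, so we may assume $q_1<n/2$.

*Step 1: choice of coordinates.* For a fixed $q$-frame $Q$, the linear map $P\mapsto PQ$ from $n\times n$ to $n\times q$ matrices is onto. Preimages of null sets under this map are therefore null. As there are countably many rational matrices, we can choose $P$ with $\det P>0$ such that

- $PQ\in\Omega_i$ for every $i$ and every rational $q_i$-frame $Q$;
- (5) holds at $PQ$ for every nonsingular rational $n\times n$ matrix $Q$.

Replace $D_i(X_i)$ by $D_i(PX_i)$, and $\Omega_i$ by $P^{-1}\Omega_i$. This preserves (5), (6) and the form of the conclusion. Now all rational $q_i$-frames belong to $\Omega_i$, and (5) holds at all nonsingular rational matrices. Together with (6), this gives
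$$\det X\ne0\iff\det D(X)\ne0\qquad\text{for rational frames }X_1,\dots,X_m. \tag{8}$$

*Step 2: rational frames.* For each rational subspace $U$ of dimension $q_1$, choose a rational basis $X_1$ and put $f(U)=R(D_1(X_1))$. For each rational $V$ of dimension $n-q_1$, choose a rational basis $[X_2,\dots,X_m]$ and put
$$g(V)=R\big([D_2(X_2),\dots,D_m(X_m)]\big).$$
By (8), these spaces have the required dimensions and Lemma 4 applies. Let $M$ be the resulting matrix, and write $\widetilde D_i=M^{-1}D_i$.

Let $X_1$ be any rational $q_1$-frame, not necessarily a chosen one. By (8), $R(\widetilde D_1(X_1))$ and $R(X_1)$ are complementary to exactly the same rational subspaces. In a rational basis extending $X_1$, both therefore have the same single nonzero Plücker coordinate, so they coincide. In the same way,
$$R\big([\widetilde D_2(X_2),\dots,\widetilde D_m(X_m)]\big)=R([X_2,\dots,X_m])$$
whenever the matrix on the right is rational and has full column rank.

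For $i\ge2$, it follows that $R(\widetilde D_i(X_i))$ lies in every rational subspace of dimension $n-q_1$ containing $R(X_i)$. The intersection of those subspaces is $R(X_i)$. Hence (7) holds for all rational frames.

For nonsingular rational $X$, inequality (5) now reads
$$\det M\cdot\prod_i\det W_i(X_i)>0.$$
Any two rational $q_i$-frames can be completed to nonsingular matrices by the same rational blocks. So $\det W_i$ has constant sign on rational frames.

*Step 3: the remaining frames.* Fix $X_i\in\Omega_i$. Let the other blocks be rational frames, and collect them in a matrix $Y$. By (6) and Step 2, the product
$$\det[X_i,Y]\cdot\det[\widetilde D_i(X_i),Y]$$
is either zero or has a sign depending only on $i$. By continuity, the same holds for all real $Y$.

Lemma 2(ii) gives $\widetilde D_i(X_i)=X_iW_i(X_i)$, with $W_i(X_i)$ nonsingular. The product above is then $\det W_i(X_i)\cdot(\det[X_i,Y])^2$, which fixes the sign of $\det W_i(X_i)$. This proves (i).

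Under the hypothesis of (ii), $D_i(X_i)$ has full rank for every frame. Step 3 then applies to every frame, with (5) in place of (6). ∎

## 4. The universally convergent methods

Theorem 1 leaves the matrix $M$ undetermined. We first describe the possible search spaces under a natural condition: no nonzero direction of a search space leaves all the linearized equations of its own block unchanged.

**Theorem 2.** *Assume (1). For each $i$ and each $q_i$-frame $X_i$, let $\mathcal U_i(X_i)$ be a $q_i$-dimensional subspace with $\mathcal U_i(X_i)\cap N(X_i^T)=\{0\}$. A universal rule with $R(D_i(X_i))=\mathcal U_i(X_i)$ exists if and only if*
$$\mathcal U_i(X_i)=R(MX_i)\qquad\text{for all }i\text{ and }X_i,$$
*for some $M$ whose symmetric part $S=(M+M^T)/2$ is positive definite. In that case, one such rule is*
$$D_i(X_i)=w\,MX_i(X_i^TSX_i)^{-1},\qquad 0<w<\frac{2}{m\sigma^2},\qquad \sigma=\|S^{-1/2}MS^{-1/2}\|. \tag{9}$$

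**Proof.** Suppose that a universal rule exists, and take $M$ from Theorem 1. If $a^TMa=0$ for some $a\ne0$, choose a $q_1$-frame $X_1$ with first column $a$ and all columns orthogonal to $Ma$. This is possible because $q_1\le n-1$. Then $Ma$ is a nonzero vector in $\mathcal U_1(X_1)\cap N(X_1^T)$, a contradiction. Hence $a^TMa$ has constant sign for $a\ne0$. Replacing $M$ by $-M$ if necessary, we make it positive.

Conversely, consider (9). The substitution $x=S^{1/2}\tilde x$ reduces the problem to $S=I$ and $\|M\|=\sigma$. The matrix $D_i(X_i)X_i^T$ depends only on $R(X_i)$, so we may assume that each $X_i$ has orthonormal columns.

Put $G=X^TMX$, and let $L_G$ be its strictly lower block triangular part. By (4), $I-T$ is similar to $G(w^{-1}I+L_G)^{-1}$. For each eigenvalue $z$ of $I-T$ there is therefore a complex unit vector $v$ with
$$Gv=z(w^{-1}I+L_G)v.$$
Set $\gamma=v^*Gv$ and $h=v^*(L_G-G/2)v$. Then
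$$\operatorname{Re}\gamma=\|Xv\|^2>0,\qquad |\gamma|\le\sigma\operatorname{Re}\gamma.$$
Every block of $L_G-G/2$ has norm at most $\sigma/2$, so $|h|\le m\sigma/2$. Consequently $z\ne0$ and
$$\operatorname{Re}\Big(\frac1z-\frac12\Big)=\operatorname{Re}\frac{w^{-1}+h}{\gamma}\ \ge\ \frac{\operatorname{Re}\gamma}{|\gamma|^2}\Big(\frac1w-\frac{m\sigma^2}{2}\Big)>0.$$
This is equivalent to $|1-z|<1$. ∎

Thus universality alone does not force orthogonality in any inner product, since $M$ may be nonsymmetric. The next theorem gives two circumstances in which it does, with no transversality assumption. Both lead to the relaxed Kaczmarz rule
$$d_i(a)=w_i(a)\frac{Ma}{a^TMa},\qquad 0<w_i(a)<2. \tag{10}$$

**Theorem 3.** *Let $n\ge3$, with one equation per step.*

(i) *Suppose that $d_i(a)$ has a zero component wherever $a$ does. The rule is universal if and only if it has the form (10) with $M$ positive diagonal.*

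(ii) *Suppose that one map $d$ is used for all equations. Cyclic sweeps converge, from every starting point, for every consistent linear system of rank $n$ with any finite number of nonzero rows if and only if $d$ has the form (10) with $M$ symmetric positive definite.*

**Proof.** Sufficiency is classical. In the norm $(e^TM^{-1}e)^{1/2}$, a step (10) strictly reduces the error unless $a^Te=0$, in which case it leaves the error unchanged. For a system of rank $n$, a sweep is therefore a strict contraction.

For necessity, Theorem 1 gives $d_i(a)=c_i(a)Ma$, with $c_i$ nonzero and of constant sign. Put $w_i(a)=a^Td_i(a)$.

(i) Taking coordinate vectors for $a$ shows that $M$ is diagonal. Suppose that $a^TMa\ne0$. Place $a$ in position $i$, and complete it to a basis with vectors orthogonal to $Ma$. Then $Ma$ is an eigenvector of $T$ with eigenvalue $1-w_i(a)$. Hence
$$0<c_i(a)\,a^TMa<2.$$
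Applied to the coordinate vectors, this shows that all diagonal entries of $M$ have the same sign, which we may take positive. The inequality then holds for every $a\ne0$, and (10) follows.

(ii) Write $w(a)=a^Td(a)$. Repeating a row $\nu$ times produces the factor
$$\big(I-d(a)a^T\big)^\nu=I-s_\nu d(a)a^T,\qquad s_\nu=\sum_{l=0}^{\nu-1}(1-w(a))^l. \tag{11}$$
Complete $a$ to a basis $X$, and consider the system in which $a$ is repeated $\nu$ times before the other rows. By (4), its sweep matrix $T_\nu$ satisfies
$$\det(I-T_\nu)=s_\nu\det X\cdot\det D(X).$$
Convergence requires this number to lie in $(0,2^n)$ for every $\nu$. If $w(a)\le0$, then $s_\nu\to\infty$. If $w(a)\ge2$, then $s_2\le0$. Thus $0<w(a)<2$. In particular $a^TMa\ne0$ for $a\ne0$, so we may take the symmetric part of $M$ positive definite, and $d$ has the form (10).

It remains to prove that $M$ is symmetric. Change variables as in Theorem 2, so that $M=I+K$ with $K^T=-K$. As $\nu\to\infty$, the factor (11) tends to the oblique projection
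$$P_a=I-\frac{Maa^T}{a^TMa}.$$
Suppose that $K\ne0$. There is an invariant plane, which we identify isometrically with $\mathbb C$, on which $M$ acts as multiplication by $1+\mathrm ik$ for some $k>0$. Choose $N\ge n$ so large that
$$c=\cos(\pi/N)+k\sin(\pi/N)>1.$$
Put $a_j=e^{-\mathrm ij\pi/N}$ for $j=0,\dots,N$. On this plane, $P_{a_j}$ maps onto the line spanned by $\mathrm ia_j$ and preserves the function $y\mapsto\operatorname{Im}(y\,\overline{Ma_j})$. This function equals $c$ at $\mathrm ia_{j-1}$ and $1$ at $\mathrm ia_j$. Hence
$$P_{a_j}(\mathrm ia_{j-1})=c\,\mathrm ia_j.$$
Since $a_N=-a_0$, the product $P_{a_N}\cdots P_{a_1}$ has the eigenvalue $-c^N$.

The map $a\mapsto P_a$ is continuous. We can therefore perturb $a_1,\dots,a_N$ so that they span $\mathbb R^n$ while the spectral radius remains greater than one. Repeating each perturbed row sufficiently often gives a consistent system of rank $n$ on which the method diverges. Hence $K=0$. ∎

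### Two wider classes of methods

For nonlinear systems, it is natural to let the rule depend also on the current point and residual. The conclusion then holds at each possible solution, with a matrix $M$ that may vary from point to point.

**Corollary 1.** *Assume (1), and replace the matrix in (2) by $D_i(x,r,X_i)$, evaluated at the current point, block residual and block gradients. Suppose that it is continuous in $(x,r)$ at $(x^*,0)$ for each $X_i$. Suppose also that, for every nonsingular linear system with solution $x^*$, there are $C$ and $\alpha<1$ such that the sweeps satisfy*
$$\|x^k-x^*\|\le C\alpha^k\|x^0-x^*\|$$
*for all $k$ and all $x^0$ near $x^*$. Then $D_i(x^*,0,\cdot)$ has the form (7) for all frames.*

**Proof.** The sweep is differentiable at $x^*$. Its derivative is the matrix $T$ of the rule $D_i(x^*,0,\cdot)$. Differentiating the $k$-th iterate at $x^*$ gives $\|T^k\|\le C\alpha^k$. That rule is therefore universal, and Theorem 1 applies. ∎

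If one continuous direction map serves all equations, the conclusion does not even depend on how the directions are used. The next result covers greedy or random selection, steps of either sign, momentum and Krylov acceleration.

**Corollary 2.** *Let $n\ge3$, and let $d:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ be continuous. Suppose that for every nonsingular linear system with rows $a_1^T,\dots,a_n^T$ and every $x^0$, some sequence in*
$$x^0+\operatorname{span}\{d(a_1),\dots,d(a_n)\}$$
*converges to the solution. Then $d(a)=c(a)Ma$ for one nonsingular matrix $M$ and nonzero scalars $c(a)$.*

**Proof.** The span must be $\mathbb R^n$, so $\det D(X)\ne0$ for every nonsingular $X$. The set $\{\det X>0\}$ is connected, and hence $\det D(X)$ has constant sign on it. Interchanging two columns of $X$ reverses both determinants. Thus $\det X\cdot\det D(X)$ has constant sign on all nonsingular matrices. After replacing $d$ by $-d$ in the first position if necessary, Theorem 1(ii) applies. ∎

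Continuity is needed in this corollary. Any injection of $\mathbb R^n\setminus\{0\}$ into the curve $(1,t,\dots,t^{n-1})$ sends bases to bases.

## 5. Conclusions

For stationary rules that see only the current block, and under (1), the remark in [12] reflects a necessity. Convergence for all nonsingular Jacobians forces Kaczmarz's search spaces, up to one fixed matrix. The reason is that the determinant of the search directions must change sign exactly where the determinant of the Jacobian does, although no single block knows where that happens. In the two settings of Theorem 3, the remaining freedom is just the choice of an inner product and of relaxation parameters.

The results require arbitrarily ill-conditioned systems. On systems with unit rows and a fixed bound on the condition number, compactness shows that every sufficiently small uniform perturbation of Kaczmarz's rule converges. It would be useful to know how large such a perturbation can be in terms of that bound.

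The example of Section 2 shows that Theorem 1 fails for two equations in two unknowns. We have not treated two equal blocks of larger size, where dualities of the Grassmannian enter Lemma 4. We also leave open the case of rules that remember a bounded number of earlier rows.
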